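\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\bs}{\beta^\star}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Price of Privacy\\ at the Interpolation Threshold}
\author{Claude}
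\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best error achievable by any differentially private algorithm for linear regression with Gaussian features when $d/n\to\delta\in(0,\infty)$. Dwork, Tankala, and Zhang found that objective perturbation behaves singularly at the interpolation threshold $\delta=1$. We show that a singularity is forced on every private algorithm, and we determine its form.

Let $\eta$ measure the distance of the problem from the critical point, where $\delta=1$ and the labels are noiseless. Under truncated concentrated differential privacy with parameter $\rho$, the ratio of the private to the non-private minimax error is
\[
\frac1\eta\,\exp\Bigl(-(2+o(1))\sqrt{\rho\log(1/\eta)}\Bigr)\qquad\text{as }\eta\to0 .
\]
Away from the critical point it is bounded, uniformly in $\delta$ and in the signal-to-noise ratio. In particular, privacy raises the order of the double descent pole from one to two, and at $n=d$ the private error decays more slowly than any power of the noise level. The lower bound, and an upper bound matching its exponent, also hold under zero-concentrated differential privacy.

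The lower bound comes from a membership test that pools evidence from all scales of the sample covariance spectrum. The matching mechanism, which is not efficient, tilts its noise slightly toward the small eigenvalues.
\end{abstract}

\tableofcontents

\section{Introduction}

When the sample size $n$ and the dimension $d$ grow proportionally, linear regression has a phase transition at $n=d$. Exact recovery from noiseless labels becomes possible there, and the error of least squares has a pole, the peak of the \emph{double descent} curve \cite{HMRT22}. Dwork, Tankala, and Zhang \cite{DTZ24} brought differential privacy into this regime by computing the limiting errors of several standard algorithms. They found that privacy changes the behavior at the transition. For example, in the limit of squared loss and vanishing regularization, objective perturbation of strength $\nu$ adds $\nu^2\delta^2/(1-\delta)^3$ to the estimation error when $\delta<1$, and it creates a pole in the training error.

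Such a formula describes one algorithm, in a limit where its privacy guarantee is lost. It does not say what privacy itself costs. One might even expect the singularity to be an artifact, since without privacy a well-tuned ridge penalty removes the peak. Existing minimax results do not decide the matter, because they are sharp only when $n$ is a large multiple of $d$. In this paper we optimize over all private algorithms.

We use the scaling of \cite{DTZ24}. The rows $x_1,\dots,x_n$ of $X$ are independent $\cN(0,\frac1dI_d)$ vectors, and
\[
y=X\bs+\varepsilon,\qquad \varepsilon\sim\cN(0,\lambda I_n),\qquad \norm{\bs}^2\le d,
\]
with $\varepsilon$ independent of $X$. Thus $\lambda>0$ is the noise-to-signal ratio. The \emph{error} of an estimator is $\sup_{\bs}\frac1d\E\norm{\hb-\bs}^2$. Let $d/n\to\delta$, write $\alpha=1/\delta$, and set
\begin{equation}\label{eq:eta}
\eta=\sqrt{(\alpha-1+\lambda)^2+4\lambda},\qquad \cE_0=\frac{\eta-(\alpha-1+\lambda)}{2}.
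\end{equation}
Without privacy, the minimax error tends to $\cE_0$ and is attained by ridge regression \cite{Dic16}. The parameter $\eta$ is small only near the \emph{critical point} $(\delta,\lambda)=(1,0)$, where $\eta\asymp|1-\delta|+\sqrt\lambda$. Its reciprocal is the relative slope of the learning curve: $1/\eta=-\partial_\alpha\log\cE_0$. We call the private minimax error divided by $\cE_0$ the \emph{price of privacy}.

\subsection{Results Overview}

We state our results for $(\rho,\omega)$-truncated concentrated differential privacy (tCDP), which is R\'enyi privacy at all orders up to $\omega$. The case $\omega=\infty$ is $\rho$-zero-concentrated differential privacy (zCDP). Privacy must hold for arbitrary records in $\R^d\times\R$, with no boundedness assumption. The limit $n\to\infty$ is always taken first.

\subsubsection{The Price of Privacy Near the Critical Point}

\begin{theorem}[Informal Version of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:main}
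Fix $\rho>0$ and $1<\omega<\infty$. As $(\delta,\lambda)$ approaches the critical point along any path, the price of $(\rho,\omega)$-tCDP is
\[
\frac1\eta\,\exp\Bigl(-(2+o(1))\sqrt{\rho\log(1/\eta)}\Bigr).
\]
The lower bound also holds for $\rho$-zCDP, and for $(\sqrt{2\rho},\delta_{\mathrm{DP}})$-differential privacy whenever $\delta_{\mathrm{DP}}\to0$ as $n\to\infty$.
\end{theorem}

The following table specializes the theorem to three ways of approaching the critical point.
\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|c|c}
& Non-private error & Optimal private error\\\hline
$\delta\uparrow1$, $\lambda\le(1-\delta)^2$ & $\Theta\bigl(\frac{\lambda}{1-\delta}\bigr)$ & $\frac{\lambda}{(1-\delta)^2}\exp\Bigl(-(2+o(1))\sqrt{\rho\log\frac1{1-\delta}}\Bigr)$\\
$\delta=1$, $\lambda\downarrow0$ & $\Theta(\sqrt\lambda)$ & $\exp\Bigl(-(1+o(1))\sqrt{2\rho\log\frac1\lambda}\Bigr)$\\
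$\delta\downarrow1$, $\lambda\le(\delta-1)^2$ & $\Theta(\delta-1)$ & $\exp\Bigl(-(2+o(1))\sqrt{\rho\log\frac1{\delta-1}}\Bigr)$
\end{tabular}
\end{center}
The first row says that privacy squares the pole, up to a subpolynomial factor, whatever algorithm or regularization is used. The other two rows concern nearly square, nearly noiseless linear systems. These can be solved privately with vanishing error, but every polynomial rate is lost.

The dependence on $\rho$ is also unlike that in the classical regime, where the cost of privacy scales as $1/\rho$. Here, doubling the privacy budget improves the error by an unbounded factor. As a consequence, adding data-independent Gaussian noise to an estimator is never optimal (Remark~\ref{rmk:gauss}).

\subsubsection{The Price of Privacy Elsewhere}

Our second result shows that the critical point is the only singularity.

\begin{theorem}[Informal Version of Theorem \ref{thm:zcdp}]\label{thm:second}
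For all $\delta,\lambda,\rho>0$, the price of $\rho$-zCDP is at most
\[
C\Bigl(1+\frac{1+|\log\eta|}{\rho\,\eta}\Bigr),
\]
where $C$ is an absolute constant.
\end{theorem}

For example, with $n=1.01d$ samples, privacy costs a constant factor however small the noise is. Together, the two theorems show that the price of zCDP is $\eta^{-1+o(1)}$ as $\eta\to0$.

\begin{remark}
We attain the subpolynomial factor in Theorem~\ref{thm:main} for each finite $\omega$, but its correct value for $\omega=\infty$ remains open. Our upper bounds are information-theoretic. They establish the existence of a mechanism, which may depend on $n$, $d$, $\delta$, and $\lambda$, and they make no claim about running time.
\end{remark}

\subsection{Technical Overview}

Let $H=X^\top X$ and $L=\log(1/\eta)$. Near the critical point, $H$ has about $d\sqrt s$ eigenvalues below $s$, for $\eta^2\lesssim s\le1$. The posterior uncertainty about $\bs$ lies mostly along the bottom $\eta d$ eigenvectors, with variance about $\cE_0/\eta$ along each. No estimator can do better in those directions. However, an error vector confined to them is nearly orthogonal to the training features, so it reveals who is in the data set. Making the error equally large in all directions would cost a factor $1/\eta$.

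The question is therefore how uneven the error of a private algorithm can be. Suppose that its variance at eigenvalue $s$ is proportional to $s^{-\gamma}$. Each dyadic range of eigenvalues then leaks on the order of $\gamma^2$ nats about a given record, and the total turns out to be $(1+o(1))\gamma^2L$. The gain in error is $\eta^{2\gamma}$. Setting $\gamma^2L=\rho$ gives Theorem~\ref{thm:main}.

For the lower bound, we must handle an arbitrary error vector $u$. Our test examines the inner products of $x_i$ with $(H-x_ix_i^\top+sI)^{-1}u$ for many values of $s$ at once. If $x_i$ was not used, these are jointly Gaussian. If it was used, a resolvent identity determines their second moments on average over $i$, for every algorithm.

For the upper bound, noise with covariance roughly proportional to $H^{-\gamma}$ is private on typical data, but one adversarial record can change it far too much. We cannot afford to lose a constant factor in $\rho$ when repairing this, because $\rho$ appears in the exponent. We show that between typical data sets at distance $k$, the mean and covariance move by at most $\sqrt k$ times the allowed amount, for every $k$. The square root of the distance between data sets is a Hilbert metric. An argument in the style of Kirszbraun's theorem then extends the mechanism to all data sets with no loss.

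\subsection{Related Work}

The closest works are \cite{DTZ24} and that of Bombari, Luo, Seroussi, and Mondelli \cite{BLSM25}. The latter analyzes one-pass private gradient descent in the proportional regime and proves that the minimax rate is $\delta+\delta^2/\rho$ for small $\delta$ and a constant noise level. Other optimal or nearly optimal guarantees for private regression \cite{CWZ21,LKO22,BHH24,CDMM26} require $n/d$ to be large. Cheng, Duchi, and Kuditipudi \cite{CDK22} quantify the cost of not fitting the training labels in overparameterized regression, which is a different constraint from privacy.

Lower bounds through membership tests go back to fingerprinting and tracing arguments \cite{BUV14,DSS15,CWZ21}, which use statistics linear in the score. Gaussian noise with data-dependent covariance appears in \cite{BGS21,AKT23,BHH24}. Our sampler is related to smooth sensitivity with Student's $t$ noise \cite{NRS07,BS19}. Lipschitz extensions were introduced to privacy in \cite{BBDS13,KNRS13}, and \cite{BCSZ18} extends any pure differentially private algorithm at the cost of a factor of two. Our extension lemma adapts the generalizations of Kirszbraun's theorem by Minty \cite{Min70} and by Lang and Schroeder \cite{LS97}. Our analysis of Huber regression uses its formulation as a lasso \cite{SO11} and standard restricted eigenvalue arguments \cite{BRT09}.

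\section{Preliminaries}

The letters $C$ and $c$ denote positive absolute constants. We write $o_n(1)$ for a quantity that vanishes as $n\to\infty$ with $(\delta,\lambda)$ fixed, and we always assume $n$ is large given $(\delta,\lambda)$. An event holds \emph{asymptotically almost surely} (a.a.s.) if its probability is $1-o_n(1)$, uniformly over $\norm{\bs}^2\le d$. Plain $o(1)$ refers to $\eta\to0$ with the privacy parameters fixed. Matrix norms without a subscript are operator norms.

\subsection{Differential Privacy}

A data set is a finite multiset of records in $\R^d\times\R$. Let $|D-D'|$ be the number of additions and removals needed to turn $D$ into $D'$. As in \cite{DTZ24}, two data sets are \emph{adjacent} if $|D-D'|=1$. The R\'enyi divergence of order $a>1$ is $D_a(P\|Q)=\frac1{a-1}\log\int P^aQ^{1-a}$.

\begin{definition}[\cite{BS16,BDRS18}]
An algorithm $\cA$ satisfies \emph{$(\rho,\omega)$-tCDP} if $D_a(\cA(D)\|\cA(D'))\le\rho a$ for all adjacent $D,D'$ and all $1<a<\omega$. It satisfies \emph{$\rho$-zCDP} if this holds with $\omega=\infty$.
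\end{definition}

Either condition implies $\mathrm{KL}(\cA(D)\|\cA(D'))\le\rho$. If $f$ has $\ell^2$ sensitivity $\Delta$, then $f(D)+\cN(0,\frac{\Delta^2}{2\rho}I)$ satisfies $\rho$-zCDP \cite{BS16}.

\subsection{The Marchenko--Pastur Law}

Let $H=X^\top X$, $K=XX^\top$, $R_s=(H+sI)^{-1}$, and $e_\pm=(1\pm\sqrt\alpha)^2$. We use the following standard facts \cite{BS10}. The empirical spectral distribution of $K$ converges in probability to
\[
\mu(dx)=(1-1/\alpha)_+\,\mathbf 1_{\{0\}}(dx)+\frac{\sqrt{(e_+-x)(x-e_-)}}{2\pi\alpha x}\mathbf 1_{[e_-,e_+]}(x)\,dx,
\]
where the first term is an atom at zero. This law has mean $1$, and a.a.s.\ every eigenvalue of $K$ is within $o_n(1)$ of its support. For $s>0$, we have $\frac1d\tr R_s\to\tau(s)$ in probability, where $\tau(s)$ is the positive root of $s\tau+\alpha\tau/(1+\tau)=1$. Finally,
\[
q(s):=\int g_s\,d\mu=\frac1{1+\tau(s)},\qquad\text{where } g_s(x)=\frac s{x+s}.
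\]
Solving the quadratic equation and using \eqref{eq:eta} gives
\begin{equation}\label{eq:ids}
\begin{gathered}
\lambda\tau(\lambda)=\cE_0,\qquad \frac1{\tau(\lambda)}=\frac{\eta+\alpha-1+\lambda}2\le\eta,\qquad q'(\lambda)=\frac{1-q(\lambda)}\eta,\\
\eta^2=(e_-+\lambda)(e_++\lambda),\qquad |\alpha-1|\le\eta,\qquad\lambda\le\eta^2,\qquad e_++\lambda\le4+2\eta.
\end{gathered}
\end{equation}
When $\eta$ is small, we set
\[
L=\log(1/\eta),\qquad s_0=L^2\eta^2,\qquad s_1=L^{-2}.
\]
Then, uniformly over $s,t\in[s_0,s_1]$ and up to factors $1+O(1/L)$,
\begin{equation}\label{eq:edge}
\frac1{\tau(s)}\approx q(s)\approx\sqrt s,\qquad \frac{q(s)-q(t)}{s-t}\approx\frac1{\sqrt s+\sqrt t}.
\end{equation}
Indeed, $z_s=1/\tau(s)$ solves $z^2+(1-\alpha-s)z=s$, and $|1-\alpha-s|\le2\sqrt s/L$. Moreover $s=z_s-\alpha q(s)$, which gives $(s-t)/(q(s)-q(t))=z_s+z_t+z_sz_t+1-\alpha$.

\begin{lemma}[Restricted Isometry]\label{lem:rip}
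Let $g\ge0$ be continuous on $[0,\infty)$, with mean $\bar g=\int g\,d\mu>0$ and maximum $\hat g$ on the support of $\mu$. Suppose $\epsilon,\zeta\in(0,1)$ satisfy $\zeta\log(e/\zeta)\le c\,\epsilon^2\bar g/\hat g$. Then a.a.s., every principal submatrix indexed by a set $T$ with $|T|\le\zeta n$ satisfies $\norm{g(K)_{TT}-\bar gI}<\epsilon\bar g$.
\end{lemma}

\begin{proof}
Condition on the eigenvalues $\kappa_j$ of $K$. For a fixed unit vector $z$, rotational invariance shows that $z^\top g(K)z$ has the law of $\sum_jg(\kappa_j)Z_j^2/\sum_jZ_j^2$, with independent standard Gaussians $Z_j$. For a.a.s.\ all spectra, Bernstein's inequality bounds the probability of a deviation $\epsilon\bar g/3$ from $\bar g$ by $4\exp(-c'\epsilon^2n\bar g/\hat g)$. Take a union bound over $1/4$-nets of the unit spheres of the coordinate subspaces of dimension $\lfloor\zeta n\rfloor$. These have at most $(9e/\zeta)^{\zeta n}$ points in total, and passing from a net to its sphere costs a factor of two.
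\end{proof}

\subsection{Positive Definite Matrices}

For positive definite $A,B$ and $p\in[1,\infty]$, let $d_p(A,B)=\norm{\log(A^{-1/2}BA^{-1/2})}_p$, where $\norm{\cdot}_p$ is the Schatten norm. We use the following facts \cite{Bha03}, \cite[Chapter 6]{Bha07}. Each $d_p$ is a metric, invariant under congruences $A\mapsto UAU^\top$ with $U$ invertible, and
\begin{equation}\label{eq:emi}
d_p(A,B)\ge\norm{\log A-\log B}_p,\qquad d_p(A^t,B^t)\le t\,d_p(A,B)\quad(0\le t\le1).
\end{equation}
For a probability vector $w$, the function $A\mapsto\sum_iw_id_2(A,A_i)^2$ has a unique minimizer $\bar A(w)$, the \emph{Karcher mean}. It is continuous in $w$ and satisfies $\sum_iw_i\log(\bar A^{-1/2}A_i\bar A^{-1/2})=0$.

\begin{lemma}[Extension]\label{lem:ext}
Let $\Phi=c_2d_2^2+c_4d_4^4$ with $c_2>0$ and $c_4\ge0$. Let $\cG$ be a nonempty family of data sets over a countable universe. Any map $D\mapsto A(D)$ from $\cG$ to positive definite matrices that satisfies $\Phi(A(D),A(D'))\le|D-D'|$ extends to all data sets over that universe, with the same inequality.
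\end{lemma}

\begin{proof}
Identify $D$ with the indicator vector of the pairs $(z,j)$ such that $D$ contains at least $j\ge1$ copies of $z$. Then $|D-D'|=\norm{D-D'}^2$. There are countably many data sets, so it suffices to extend to one new data set $D$. Sublevel sets of $\Phi(\cdot,A)$ are compact, so it suffices to meet the constraints from finitely many old data sets $D_i$, with values $A_i$.

Fix a probability vector $w$ and let $\bar A=\bar A(w)$. Let $S,S'$ be independent random matrices, each equal to $\log(\bar A^{-1/2}A_i\bar A^{-1/2})$ with probability $w_i$. They are centered. Hence $\E\tr(S-S')^2=2\E\tr S^2$, and
\[
\E\tr(S-S')^4=2\E\tr S^4+\E\bigl[4\tr(S^2S'^2)+2\tr(SS'SS')\bigr]\ge2\E\tr S^4,
\]
because $|\tr(SS'SS')|\le\tr(S^2S'^2)$. By congruence invariance and \eqref{eq:emi},
\[
\sum_iw_i\Phi(\bar A,A_i)\le\frac12\sum_{i,j}w_iw_j\Phi(A_i,A_j)\le\frac12\sum_{i,j}w_iw_j\norm{D_i-D_j}^2\le\sum_iw_i\norm{D_i-D}^2 .
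\]
Thus every $w$ lies in the closed set $C_i=\{w:\Phi(\bar A(w),A_i)\le|D_i-D|\}$ for some $i$ with $w_i>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, some $w$ lies in all the $C_i$. The matrix $\bar A(w)$ meets all of the constraints.
\end{proof}

We encode a mean $m\in\R^d$ and a covariance $\Sigma$ in a single matrix, indexed by $0,1,\dots,d$:
\[
\Lambda(m,\Sigma)=\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix}
=\begin{pmatrix}1&0\\ m&I\end{pmatrix}\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}1&0\\ m&I\end{pmatrix}^{\!\top}.
\]
With $t=\norm{\Sigma^{-1/2}(m-m')}$, we have
\begin{equation}\label{eq:lift}
d_p(\Lambda(m,\Sigma),\Lambda(m,\Sigma'))=d_p(\Sigma,\Sigma'),\qquad d_p(\Lambda(m,\Sigma),\Lambda(m',\Sigma))\le4\log(1+t).
\end{equation}
Both follow from congruence invariance. The second reduces to the matrix $\bigl(\begin{smallmatrix}1&t\\ t&1+t^2\end{smallmatrix}\bigr)$, which has determinant $1$ and norm at most $(1+t)^2$.

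\section{Lower Bound for All Private Algorithms}

\begin{theorem}\label{thm:lower}
For all $\rho'>\rho>0$ there exists $\eta_0>0$ such that the following holds whenever $\eta\le\eta_0$. Suppose that $\hb$ is the output of an algorithm $\cA=\cA_n$ for which either
\begin{enumerate}[(i)]
\item $\mathrm{KL}(\cA(D)\|\cA(D'))\le\rho$ for all adjacent $D,D'$, or
\item $\cA$ satisfies $(\sqrt{2\rho},o_n(1))$-differential privacy.
\end{enumerate}
Then
\[
\liminf_{n\to\infty}\ \sup_{\norm{\bs}^2\le d}\ \frac1d\E\norm{\hb-\bs}^2\ge\frac{\cE_0}\eta\,e^{-2\sqrt{\rho'L}}.
\]
\end{theorem}

\paragraph{Proof Overview.} Fix $\rho<\rho_1<\rho_2<\rho'$. We measure how strongly the error vector favors small eigenvalues by a number $G$. Step 1 constructs a membership test for each spectral profile with $G\ge2\sqrt{\rho_2L}$. Step 2 uses these tests to show that a private algorithm has smaller $G$ with constant probability. We then combine this with the posterior uncertainty at the bottom of the spectrum.

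\subsection{Step 1: Choosing the Test}

Let $\cP$ be the compact space of probability measures on $[0,5]$. We parameterize scales by $w=\log s$, which ranges over $J=[\log s_0,\log s_1]$, an interval of length at most $2L$. For $\nu\in\cP$, define
\[
F(s)=\int\frac{d\nu(x)}{x+s},\qquad p(w)=-\frac{sF'(s)}{F(s)}\in(0,1],\qquad G(\nu)=\log\frac{\sqrt{s_0}F(s_0)}{\sqrt{s_1}F(s_1)}=\int_J\Bigl(p-\frac12\Bigr)dw.
\]
Let $f_w(x)=\sqrt{s/F(s)}/(x+s)$, viewed in $L^2(\nu)$. Then $\norm{f_w}^2=p(w)$, and for $w'=\log t\ne w$,
\begin{equation}\label{eq:gram}
\langle f_w,f_{w'}\rangle=\sqrt{\frac{st}{F(s)F(t)}}\cdot\frac{F(s)-F(t)}{t-s}=\frac{\sinh\bigl(\frac12\int_w^{w'}p\bigr)}{\sinh\bigl(\frac12(w'-w)\bigr)}.
\end{equation}
Let $\chi(w)=s(1+\tau(s))^2/\alpha$, which is $1+O(1/L)$ by \eqref{eq:edge}. For a finite measure $a$ on $J$, set
\[
A=\int f_w\otimes f_w\,a(dw),\qquad V(\nu,a)=\frac12\log\det(I+A)-\frac12\int\chi\,(1-p)\,da .
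\]
The function $V$ is concave in $a$, and $V(\nu,0)=0$. It will bound the average score of our test from below.

\begin{lemma}\label{lem:test}
Let $\eta$ be sufficiently small. For every $\nu\in\cP$ with $G(\nu)\ge2\sqrt{\rho_2L}$, there is a finitely supported $a$ with $V(\nu,a)>\rho_1$.
\end{lemma}

\begin{proof}
It suffices to find any finite measure $a$. We can then discretize it, since $f_w$ and $\chi(1-p)$ are continuous in $w$. Let $\xi=L^{-1/20}$. When $a$ is $\theta$ times Lebesgue measure on a set $T\subseteq J$, the inequality $\log\det(I+A)\ge\tr A-\frac12\tr A^2$ gives
\begin{equation}\label{eq:quad}
V(\nu,a)\ge\theta\int_T\Bigl(p-\frac12\Bigr)-\frac{C\theta|T|}L-\frac{\theta^2}4\int_T\int_T\langle f_w,f_{w'}\rangle^2 .
\end{equation}
Let $B=\{w:p(w)\ge\frac12+\xi\}$. There are three cases.
\begin{enumerate}[(a)]
\item \textbf{(Some $p(w)\ge1-\xi$.)} Put mass $1/\xi$ at $w$. Then $V\ge\frac12\log(1/\xi)-1>\rho_1$.

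\item \textbf{($p<1-\xi$ everywhere and $|B|\ge L^{1/4}$.)} By \eqref{eq:gram}, $\langle f_w,f_{w'}\rangle^2\le e^{-\xi|w-w'|}$. Take $T=B$ and $\theta=\xi^2$. The double integral in \eqref{eq:quad} is at most $2|B|/\xi$, so $V\ge|B|\xi^3/3\ge L^{1/10}/3>\rho_1$.

\item \textbf{($|B|<L^{1/4}$.)} Let $\Omega$ be the union of the nondegenerate intervals in $J$ on which the average of $p$ exceeds $\frac12+2\xi$. The set $B$ has density at least $\xi$ in each of them. The Hardy--Littlewood maximal inequality gives $|\Omega|\le C|B|/\xi\le CL^{3/10}$. Take $T=J\setminus\Omega$, so that $\int_T(p-\frac12)\ge G-CL^{3/10}$. The average of $p$ between two points of $T$ is at most $\frac12+2\xi$. By \eqref{eq:gram}, the double integral is therefore at most
\[
2L\int_\R\frac{\sinh^2((\frac14+\xi)v)}{\sinh^2(v/2)}\,dv=(2+o(1))L\int_\R\frac{dv}{4\cosh^2(v/4)}=(4+o(1))L .
\]
With $\theta=\sqrt{\rho_2/L}$, inequality \eqref{eq:quad} gives $V\ge2\rho_2-\rho_2-o(1)>\rho_1$.\qedhere
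\end{enumerate}
\end{proof}

\subsection{Step 2: Leave-One-Out Analysis}

Let $\bs$ be random and independent of $(X,\varepsilon)$. Let $u$ be the unit vector in the direction of $\hb-\bs$, or a fixed unit vector if $\hb=\bs$. Let $\nu$ be the spectral measure of $H$ at $u$, so that $F(s)=u^\top R_su$. We have $\nu\in\cP$ on the a.a.s.\ event $\norm H\le5$.

\begin{lemma}\label{lem:deloc}
Under the assumptions of Theorem~\ref{thm:lower}, $\Pr[G(\nu)\ge2\sqrt{\rho_2L}]\le\rho/\rho_1+o_n(1)$.
\end{lemma}

\begin{proof}
We first make the choice of test continuous. The set $\cP'=\{\nu\in\cP:G(\nu)\ge2\sqrt{\rho_2L}\}$ is compact. By Lemma~\ref{lem:test}, it is covered by finitely many open sets, on each of which $V(\cdot,a_j)>\rho_1$ for some finitely supported $a_j$. Add the open set $\cP\setminus\cP'$ with $a_0=0$, and average the $a_j$ using a partition of unity. This gives weights $a_w(\nu)$, continuous in $\nu$ and supported on one finite set of scales. By concavity,
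\begin{equation}\label{eq:select}
V(\nu,a(\nu))\ge\rho_1\mathbf 1[\nu\in\cP'].
\end{equation}

Define $R_s^{(i)}$, $\nu_i$, and $F_i$ as before, with $H^{(i)}=H-x_ix_i^\top$ in place of $H$ and the same $u$. Set
\[
A_i=\sum_wa_w(\nu_i)\frac s{F_i(s)}R_s^{(i)}uu^\top R_s^{(i)},\qquad Z_i=\frac12\log\det(I+A_i)-\frac d2x_i^\top A_ix_i,
\]
with $A_i=0$ if $\norm{H^{(i)}}>5$. The variable $Z_i$ is bounded above uniformly in $n$.

If $\hb$ were computed without the $i$th record, then $A_i$ would be independent of $x_i$, and we would have $\E e^{Z_i}=1$. Under (i), the joint laws of $(\bs,X,y,\hb)$ in the true and modified experiments have KL divergence at most $\rho$. For any fixed $\epsilon>0$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E\log(\epsilon+e^{Z_i})\le\rho+\log(1+\epsilon)+o_n(1).
\end{equation}
The same holds under (ii). In that case the two laws are within total variation $o_n(1)$ of a pair whose log-likelihood ratio is at most $\sqrt{2\rho}$ in absolute value \cite[Lemma 3.17]{DR14}. Such a pair has KL divergence at most $\rho$ \cite{BS16}, and the function in \eqref{eq:dv} is bounded.

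We now evaluate the left side of \eqref{eq:dv} on average over $i$. Work on the event $\norm H\le5$, and let $\tau_i=x_i^\top R_s^{(i)}x_i\le5/s$. For fixed $s$, concentration of Gaussian quadratic forms and $|\tr R_s^{(i)}-\tr R_s|\le1/s$ show that $\max_i|\tau_i-\tau(s)|\to0$ in probability. The Sherman--Morrison formula gives
\[
x_i^\top R_s^{(i)}u=(1+\tau_i)\,x_i^\top R_su,\qquad F_i(s)-F(s)=(1+\tau_i)(x_i^\top R_su)^2 .
\]
However $u$ depends on the data, we also have
\begin{equation}\label{eq:sum}
\sum_i(x_i^\top R_su)^2=u^\top R_sHR_su=F(s)(1-p(w))\le1/s .
\end{equation}
Hence $\sum_i\int_1^2|F_i-F|\,ds\le6$. The distance $\int_1^2|F_i-F|\,ds$ between $\nu_i$ and $\nu$ metrizes $\cP$, and it is at most $n^{-1/2}$ for all but $6\sqrt n$ indices $i$. Let $A$ be the operator associated with $(\nu,a(\nu))$. By uniform continuity on $\cP$, a.a.s.\ all the nonexceptional indices satisfy
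\[
Z_i\ge\frac12\log\det(I+A)-o_n(1)-\frac d2\sum_w\Bigl(a_w(\nu)\frac{s(1+\tau(s))^2}{F(s)}+o_n(1)\Bigr)(x_i^\top R_su)^2 .
\]
For the exceptional indices, use $\log(\epsilon+e^{Z_i})\ge\log\epsilon$. Averaging with \eqref{eq:sum} shows that a.a.s.,
\[
\frac1n\sum_i\log(\epsilon+e^{Z_i})\ge V(\nu,a(\nu))-o_n(1).
\]
The left side is bounded, so \eqref{eq:select} and \eqref{eq:dv} give $\rho_1\Pr[\nu\in\cP']\le\rho+\log(1+\epsilon)+o_n(1)$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Putting Steps 1 and 2 Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\bs\sim\cN(0,\frac12I_d)$, so that $\norm{\bs}^2\le d$ with probability $1-o_n(1)$. Let $e=\hb-\bs$. Given $(X,y,\hb)$, the vector $e$ is Gaussian with covariance $\lambda R_{2\lambda}\succeq\frac\lambda2R_\lambda$. By \eqref{eq:ids} and \eqref{eq:edge}, $\tau(s_0)\le2\tau(\lambda)/L$, and so
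\[
\frac1d\tr\Bigl(R_{s_0}\cdot\frac\lambda2R_\lambda\Bigr)\to\frac\lambda2\cdot\frac{\tau(\lambda)-\tau(s_0)}{s_0-\lambda}\ge\frac{\cE_0}{2s_0}\Bigl(1-\frac2L\Bigr).
\]
By Anderson's inequality, $e^\top R_{s_0}e$ is stochastically smallest when the conditional mean of $e$ is zero. Chebyshev's inequality then gives $e^\top R_{s_0}e\ge\cE_0d/(3s_0)$ with probability $1-o_n(1)$. On this event,
\[
\norm e^2\ge s_1\,e^\top R_{s_1}e=\sqrt{s_0s_1}\,\exp(-G)\,e^\top R_{s_0}e\ge\frac{\cE_0d}{3L^2\eta}\exp(-G).
\]
By Lemma~\ref{lem:deloc}, the worst-case error is at least $(1-\rho/\rho_1-o_n(1))\frac{\cE_0}{3L^2\eta}\exp(-2\sqrt{\rho_2L})$. Since $\rho_2<\rho'$, this implies the claim for small $\eta$.
\end{proof}

\begin{remark}\label{rmk:gauss}
Suppose $\hb=f(D)+Z$ satisfies (i), where $Z$ is a centered Gaussian whose covariance does not depend on the data. Output perturbation is an example. For any fixed $t\ge1$, the estimator $f(D)+tZ$ satisfies (i) with parameter $\rho/t^2$, and its error is at most $t^2$ times larger. Theorem~\ref{thm:lower} therefore shows that $\hb$ has error at least $(\cE_0/\eta)e^{-o(\sqrt L)}$. This misses the optimum under tCDP by a factor of at least $e^{(2-o(1))\sqrt{\rho L}}$.
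\end{remark}

\section{Utility of Stabilized Output Perturbation}

In this section $\delta$ and $\lambda$ are arbitrary. We show that Huber regression can be released with noise calibrated to its sensitivity on typical data.

\begin{theorem}\label{thm:zcdp}
For all $\delta,\lambda,\rho>0$ and all large $n$, there is an algorithm with output $\hb$ such that:
\begin{enumerate}[(a)]
\item \emph{\textbf{(Privacy)}} $\hb$ satisfies $\rho$-zCDP.
\item \emph{\textbf{(Utility)}} $\displaystyle\sup_{\norm{\bs}^2\le d}\frac1d\E\norm{\hb-\bs}^2\le C\cE_0\Bigl(1+\frac{1+|\log\eta|}{\rho\,\eta}\Bigr)$.
\end{enumerate}
\end{theorem}

Fix a large absolute constant $C_0$ and then a small one $c_0$. Write $q=q(\lambda)$, and set
\[
\vartheta=c_0\min(\eta,1/\eta)^5,\qquad b^2=C_0\lambda q\log(1/\vartheta),\qquad W(x)=\Bigl(1+\frac x{\eta^2}\Bigr)^{1/4},\qquad h(x)=\frac{xW(x)}{(x+\lambda)^2}.
\]
The weight $W$ is included for use in Section~\ref{sec:upper}. Our base estimator is
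\[
m(D)=\argmin_{\beta\in\R^d}\sum_{(x,y)\in D}\ell_b(y-\langle x,\beta\rangle)+\frac\lambda2\norm\beta^2,
\]
where $\ell_b(t)=\min_{o\in\R}\{\frac12(t-o)^2+b|o|\}$ is the Huber loss. Let $M=g_\lambda(K)$, so that $r=My$ is the residual vector of ridge regression.

\subsection{Step 1: Typical Data Sets}

\begin{definition}
A data set $(X,y)$ of size $n$ is \emph{typical} if:
\begin{enumerate}[label=(T\arabic*)]
\item $\norm y^2<3(1+\lambda)n$ and $\norm M<q/\vartheta$;
\item $\frac q2I\prec M_{TT}\prec\frac{3q}2I$ and $h(K)_{TT}\prec2\bar hI$ whenever $|T|\le\vartheta^2n$;
\item $\norm{r_T}^2<b^2\vartheta^4n/4$ whenever $|T|\le\lceil\vartheta^4n\rceil$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typ}
A.a.s., the data set is typical and $\norm{R_\lambda X^\top y-\bs}^2\le3\cE_0d$. Moreover, $\bar h\le C(1-q)/\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:ids}, $\varrho:=(e_-+\lambda)/(e_++\lambda)\ge c\min(\eta,1)^2$. If $\alpha\le1$, then $\bar g_\lambda/\hat g_\lambda\ge\varrho$. If $\alpha>1$, then $1/\tau(\lambda)\ge\eta/2$, so $\bar g_\lambda/\hat g_\lambda=q\ge c\min(\eta,1)$. Since $\mu$ has mean $1$, we also have $\bar h/\hat h\ge\varrho^2/(e_+W(e_+))$. Both ratios are thus at least $2\vartheta$. This gives the bound on $\norm M$, and Lemma~\ref{lem:rip} gives (T2).

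Condition on the singular values of $X$. Each of $\norm{MX\bs}^2$, $\norm{M\varepsilon}^2$, $\norm{\lambda R_\lambda\bs}^2$, and $\norm{R_\lambda X^\top\varepsilon}^2$ is a quadratic form in a spherical or Gaussian vector, with variance $o_n(1)n^2$. The means of the first two sum to at most $\tr M^2(K+\lambda I)=\lambda\tr M$. The means of the last two sum to at most $\lambda\tr R_\lambda$. This proves the error bound and shows that $\norm r^2\le3\lambda qn$ a.a.s. The bound on $\norm y$ is immediate.

The law of $r$ is rotationally invariant. The largest $\lceil\zeta n\rceil$ coordinates of a uniform unit vector a.a.s.\ have squared norm at most $C\zeta\log(e/\zeta)$. Taking $\zeta=\vartheta^4$ gives (T3).

If $\eta\ge1/2$, then $W\le C$ on the support of $\mu$, so $\bar h\le Cq'(\lambda)=C(1-q)/\eta$. If $\eta<1/2$, then $1-q\ge2/3$. On $[e_-,e_+]$, the density of $\mu$ is then at most $Cx^{-1/2}$, and $x+\lambda\ge c(x+\eta^2)$. Hence $\bar h\le C\eta^{-1/2}\int_0^\infty x^{-1/2}(x+\eta^2)^{-3/4}dx\le C'/\eta$.
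\end{proof}

\subsection{Step 2: Stability of Huber Regression}

Set $v_0=8\bar hb^2/q^2$. Since $\lambda(1-q)/q=\cE_0$, Lemma~\ref{lem:typ} gives
\begin{equation}\label{eq:v0}
v_0\le C\log(1/\vartheta)\,\cE_0/\eta .
\end{equation}

\begin{lemma}\label{lem:huber}
Let $D$ be typical. Then $\norm{m(D)-R_\lambda X^\top y}^2\le\cE_0d$, and every set $S$ of at most $n^{3/4}$ records satisfies
\[
\norm{W(H)^{1/2}(m(D)-m(D\setminus S))}^2\le v_0|S| .
\]
\end{lemma}

\begin{proof}
Minimize $\frac12\norm{y-o-X\beta}^2+b\norm{o_{S^c}}_1+\frac\lambda2\norm\beta^2$ jointly over $(\beta,o)$. The optimal $\beta$ is $m(D\setminus S)$. If $o=o^S$ is the optimal correction, then $m(D\setminus S)=R_\lambda X^\top(y-o)$. The residual $\psi^S=r-Mo$ vanishes on $S$, and $\psi^S_i\in b\,\partial|o_i|$ for $i\notin S$.

We first show that $o$ is sparse. Let $B=S\cup\{i:|r_i|>b/2\}$. By (T3), $|B|\le2\vartheta^4n$ and $\norm{r_B}\le b\vartheta^2\sqrt n$. The optimality conditions give
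\begin{equation}\label{eq:cone}
0\le o^\top Mo=r^\top o-b\norm{o_{S^c}}_1\le\norm{r_B}\norm o-\frac b2\norm{o_{B^c}}_1 .
\end{equation}
It follows that $\norm o_1\le4\vartheta^2\sqrt n\norm o$. Split $o$ into blocks of $j=\lfloor\vartheta^2n\rfloor$ coordinates, in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\norm o_1/\sqrt j\le5\vartheta\norm o$. By (T2),
\[
\norm{M^{1/2}o}\ge\Bigl((1-5\vartheta)\sqrt{q/2}-5\vartheta\sqrt{3q/2}\Bigr)\norm o\ge\frac{\sqrt q}2\norm o .
\]
Combining this with \eqref{eq:cone} and (T1), we obtain
\[
\norm o\le\frac{4b\vartheta^2\sqrt n}q,\qquad \norm{Mo}^2\le\norm M\,o^\top Mo\le4b^2\vartheta^3n .
\]
If $i\notin B$ and $o_i\ne0$, then $|\psi_i^S|=b$ and so $|(Mo)_i|\ge b/2$. Thus $o^S$ has at most $(2\vartheta^4+16\vartheta^3)n\le\vartheta^2n/2$ nonzero coordinates. This applies in particular when $S=\varnothing$.

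Now (T2) applies to $z=o^S-o^\varnothing$. By monotonicity of the subdifferential on $S^c$,
\[
\frac q2\norm z^2\le z^\top Mz=z^\top(\psi^\varnothing-\psi^S)\le z_S^\top\psi_S^\varnothing\le b\sqrt{|S|}\,\norm z .
\]
The quantity to be bounded equals $z^\top h(K)z\le2\bar h\norm z^2\le v_0|S|$. Likewise, $\norm{R_\lambda X^\top o^\varnothing}^2\le2\bar h\norm{o^\varnothing}^2\le4v_0\vartheta^4n$. This is at most $\cE_0d$ by \eqref{eq:v0}, since $\alpha/\eta\le1/\vartheta$.
\end{proof}

\paragraph{Rounding.} Both of our algorithms begin by rounding each record to a fixed fine grid. This preserves adjacency and makes the universe countable, so every map on rounded data sets is measurable. For fixed $n$, the typical data sets form an open set, $m$ is continuous, and the laws of the data for $\norm{\bs}^2\le d$ form a compact set in total variation. By Lemmas~\ref{lem:typ} and \ref{lem:huber}, we can therefore choose the grid so that the rounded data set $D$ a.a.s.\ satisfies
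\begin{equation}\label{eq:acc}
D\in\cG\qquad\text{and}\qquad\norm{m(D)-\bs}^2\le8\cE_0d,
\end{equation}
where $\cG$ is the family of typical data sets on the grid. Also, comparing the Huber objective with its value at zero shows that every subset $D_0$ of a typical data set satisfies
\begin{equation}\label{eq:crude}
\norm{m(D_0)}^2\le3(1+1/\lambda)n .
\end{equation}

\subsection{Putting Steps 1 and 2 Together}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
Let $N=n^{2/3}$, and define $A(D)=\Lambda(m(D)/\sqrt{v_0N},I)$ on $\cG$. Suppose $D,D'\in\cG$ have $n-k$ records in common, so that $|D-D'|=2k$. If $k\le n^{3/4}$, Lemma~\ref{lem:huber} gives $\norm{m(D)-m(D')}\le2\sqrt{v_0k}$, and \eqref{eq:lift} gives $d_2(A(D),A(D'))^2\le64k/N$. If $k>n^{3/4}$, the same bound holds, because the left side is at most $C\log^2n$ by \eqref{eq:lift} and \eqref{eq:crude}. Extend $A$ to all data sets using Lemma~\ref{lem:ext} with $\Phi=\frac N{32}d_2^2$. Let
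\[
\widetilde m(D)=\sqrt{v_0N}\,\bigl(A(D)_{j0}/A(D)_{00}\bigr)_{j=1}^d ,
\]
which equals $m(D)$ on $\cG$.

Suppose $|D-D_0|\le N$ for some $D_0\in\cG$, and let $D'$ be adjacent to $D$. The triangular congruence taking $A(D_0)$ to $I$ translates $\widetilde m$ by a fixed vector. After this congruence, $e^{-6}I\preceq A(D)\preceq e^6I$ and $\norm{A(D)-A(D')}\le C/\sqrt N$. Hence $\norm{\widetilde m(D)-\widetilde m(D')}\le C\sqrt{v_0}$.

Let $f(D)$ be the projection of $\widetilde m(D)$ onto the ball of radius $\sqrt d$, multiplied by $(1-\mathrm{dist}(D,\cG)/N)_+$. The global sensitivity of $f$ is at most $C\sqrt{v_0}+\sqrt d/N=C\sqrt{v_0}+o_n(1)$. Release $f(D)$ with the Gaussian mechanism. By \eqref{eq:acc} and $\norm f\le\sqrt d$, the error is at most $8\cE_0+Cv_0/\rho+o_n(1)$. Now apply \eqref{eq:v0}.
\end{proof}

\section{Utility of Spectrally Shaped Perturbation}\label{sec:upper}

We now match Theorem~\ref{thm:lower}. Given $0<\rho'<\rho$, fix $\rho_1\in(\rho',\rho)$, and for small $\eta$ define
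\[
\gamma=\sqrt{\rho'/L},\qquad\varphi(x)=\log\frac{x+s_1}{x+s_0}=\int_{s_0}^{s_1}\frac{ds}{x+s},\qquad\Sigma(D)=L^2v_0\Bigl(\frac{s_0}{s_1}\Bigr)^{\gamma}e^{\gamma\varphi(H)} .
\]

\begin{algorithm}[h]
\caption{Spectrally Shaped Perturbation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{setup:} extend $A(D)=\Lambda(m(D),\Sigma(D))$ from $\cG$ to all data sets on the grid, using Lemma~\ref{lem:ext} with $\Phi=d_2^2/(4\rho_1)+L^{1/4}d_4^4$.
\State Round the input to a data set $D$ on the grid, and let $A=A(D)$.
\State Sample $(z_0,z)\in\R\times\R^d$ from the law $Q_A$ with density $z_0^2/A_{00}$ relative to $\cN(0,A)$.
\State \Return the projection $\hb$ of $z/z_0$ onto the ball of radius $\sqrt d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $\rho>\rho'>0$ and $1<\omega<\infty$ there exists $\eta_0>0$ such that the following holds for $\eta\le\eta_0$ and all large $n$. Algorithm~\ref{alg} is well defined, and:
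\begin{enumerate}[(a)]
\item \emph{\textbf{(Privacy)}} $\hb$ satisfies $(\rho,\omega)$-tCDP.
\item \emph{\textbf{(Utility)}} $\displaystyle\sup_{\norm{\bs}^2\le d}\frac1d\E\norm{\hb-\bs}^2\le CL^3\,\frac{\cE_0}\eta\,e^{-2\sqrt{\rho'L}}$.
\end{enumerate}
\end{theorem}

Let $g_{s,t}(x)=x/((x+s)(x+t))$. In this section we add two conditions to the definition of a typical data set, and hence of $\cG$. For all $s_0\le s\le t\le s_1$:
\begin{enumerate}[label=(T\arabic*),start=4]
\item $\tr(sR_s)<2n\sqrt s$;
\item $g_s(K)_{TT}\succ(1-\frac CL)\sqrt s\,I$ and $g_{s,t}(K)_{TT}\prec\frac{1+C/L}{\sqrt s+\sqrt t}I$ whenever $|T|\le n\sqrt s/L^4$.
\end{enumerate}
Both hold a.a.s. Indeed, $\bar g_{s,t}=(q(s)-q(t))/(s-t)$, and \eqref{eq:edge} shows that $\bar g/\hat g\ge\sqrt s/2$ for $g=g_s$ and $g=g_{s,t}$. So Lemma~\ref{lem:rip} applies with $\epsilon=1/L$ and $\zeta=2\sqrt s/L^4$. It suffices to check both conditions on a finite geometric grid of ratio $1+1/L$, since changing $s$ or $t$ by that factor changes these functions by at most that factor. The new conditions are open, so \eqref{eq:acc} remains valid. Note that by (T4), $H$ has at most $4n\sqrt s$ eigenvalues in $[0,s]$.

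\subsection{Step 1: Stability of the Noise Covariance}

\begin{lemma}\label{lem:cov}
Suppose $D,D'\in\cG$ have $n-k$ records in common. Then, uniformly over $1\le k\le n$,
\[
d_2(\Sigma(D),\Sigma(D'))^2\le(8+o(1))\rho'k,\qquad d_4(\Sigma(D),\Sigma(D'))^4\le C\rho'^2L^{-1/2}k .
\]
\end{lemma}

\begin{proof}
Primes on matrices refer to $D'$. Let $N_s=s(R_s-R'_s)$, $s_*=(k/n)^2$, and $s^*=L^8s_*$. The matrix $N_s$ has rank at most $2k$ and norm at most $1$. Together with (T4), this gives
\begin{equation}\label{eq:rank}
\tr N_s^2\le4k\min\bigl(1,\sqrt{s/s_*}\bigr)\qquad(s_0\le s\le s_1).
\end{equation}
\begin{enumerate}[(a)]
\item \textbf{(Correlation between scales.)} Let $T$ index the $k$ records of $D$ outside the common part, and let $R_s^0$ be the resolvent for the common part. By the Woodbury identity,
\[
E_s:=R_s^0-R_s=R_sX_T^\top\bigl(g_s(K)_{TT}\bigr)^{-1}X_TR_s\succeq0 .
\]
Since $XR_sR_tX^\top=g_{s,t}(K)$, we have
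\[
\tr E_sE_t=\tr\Bigl[(g_s(K)_{TT})^{-1}\,g_{s,t}(K)_{TT}\,(g_t(K)_{TT})^{-1}\,g_{s,t}(K)_{TT}\Bigr].
\]
Now $N_s=s(E_s'-E_s)$, and the cross terms $\tr E_sE_t'$ and $\tr E_s'E_t$ are nonnegative. For $\max(s_0,s^*)\le s\le t\le s_1$, condition (T5) applies to both data sets and yields
\begin{equation}\label{eq:kernel}
\tr N_sN_t\le(2+o(1))\,k\,\frac{\sqrt{st}}{(\sqrt s+\sqrt t)^2}=\frac{(2+o(1))\,k}{4\cosh^2(\frac14\log\frac ts)} .
\end{equation}

\item \textbf{(Second moment.)} Write $\varphi(H)-\varphi(H')=\int_{s_0}^{s_1}N_s\,ds/s$. By \eqref{eq:kernel}, the part with $s\ge s^*$ has squared Frobenius norm at most $(2+o(1))k\cdot2\cdot2L$. By \eqref{eq:rank}, the part with $s<s^*$ has Frobenius norm at most $C\sqrt k\log L$.

Fix orthonormal eigenbases of $H$ and $H'$. Let $\pi$ be the measure that puts mass $\langle v,v'\rangle^2$ at $(x,x')$ for each eigenpair $(x,v)$ of $H$ and each eigenpair $(x',v')$ of $H'$. Its marginals count eigenvalues. With $\Delta=\varphi(x)-\varphi(x')$, we have shown that
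\begin{equation}\label{eq:second}
\int\Delta^2\,d\pi=\tr(\varphi(H)-\varphi(H'))^2\le(8+o(1))kL .
\end{equation}

\item \textbf{(Tails.)} We have $\tr N_sN_t=\int(g_s(x)-g_s(x'))(g_t(x)-g_t(x'))\,d\pi$, and the integrand is nonnegative. Let $s_0\le s\le t/4\le s_1/4$ and $U=\{x\le s,\ x'\ge t\}$. The integrand is at least $9/100$ on $U$, so $\pi(U)\le12\tr N_sN_t$.

Put $\bar s=\max(s,s^*)$. If $t\ge4\bar s$, enlarge $U$ by replacing $s$ with $\bar s$ and use \eqref{eq:kernel}. Otherwise use \eqref{eq:rank}. In either case $\pi(U)\le Ck\sqrt{\bar s/t}$. When $s<s^*$, we also have $\pi(U)\le4n\sqrt s=4L^4k\sqrt{s/s^*}$, and we take the geometric mean of the two bounds. In all cases,
\[
\pi(U)\le CL^2k\,(s/t)^{1/4}.
\]
Let $[x]$ denote $x$ clipped to $[s_0,s_1]$. Then $|\varphi(x)-\log(s_1/[x])|\le\log2$. So if $\Delta>j\ge4$, then $x\le s$ and $x'\ge t:=se^j/8$, with $t\le s_1$, for one of the $O(L)$ values $s=2^is_0$. By symmetry,
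\begin{equation}\label{eq:tail}
\pi(|\Delta|>j)\le CL^3k\,e^{-j/4}\qquad(j\ge4).
\end{equation}

\item \textbf{(Conclusion.)} For $0<\theta\le L^{-1/4}$, let $P=e^{\theta\varphi(H)}$ and $P'=e^{\theta\varphi(H')}$. Since $2\cosh x-2\ge x^2+x^4/12$,
\[
d_2(P,P')^2+\frac1{12}d_4(P,P')^4\le\tr(P^{-1}P'+P'^{-1}P-2I)=\int(2\cosh\theta\Delta-2)\,d\pi .
\]
Where $|\Delta|\le L^{1/8}$, the integrand is at most $(1+o(1))\theta^2\Delta^2$. Elsewhere it is at most $\theta^2\Delta^2e^{|\Delta|/8}$, which contributes $o(\theta^2k)$ by \eqref{eq:tail}. By \eqref{eq:second}, the integral is at most $(8+o(1))\theta^2kL$.

Taking $\theta=\gamma$ proves the first claim. Taking $\theta=L^{-1/4}$ gives $d_4(P,P')^4\le Ck\sqrt L$. By \eqref{eq:emi}, passing from this $\theta$ to $\gamma$ multiplies the bound by $(\gamma/\theta)^4=\rho'^2/L$, which proves the second claim.\qedhere
\end{enumerate}
\end{proof}

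\subsection{Step 2: Privacy of the Sampler}

\begin{lemma}\label{lem:renyi}
If $d_\infty(A,A')\le\epsilon\le1/(4\omega)$ and $1<a<\omega$, then
\[
D_a(Q_A\|Q_{A'})\le\frac a4(1+C\omega\epsilon)\,d_2(A,A')^2+C\epsilon .
\]
\end{lemma}

\begin{proof}
Let $l_j$ be the logarithms of the eigenvalues of $A^{-1}A'$, and define $B$ by
\[
B^{-1}=aA^{-1}-(a-1)A'^{-1}\succeq\bigl(1-(a-1)(e^\epsilon-1)\bigr)A^{-1}\succ0 .
\]
A Gaussian integral gives
\[
\int Q_A^aQ_{A'}^{1-a}=\frac{B_{00}}{A_{00}}\Bigl(\frac{A'_{00}}{A_{00}}\Bigr)^{a-1}\prod_j\frac{e^{(a-1)l_j/2}}{\sqrt{1+(a-1)(1-e^{-l_j})}} .
\]
The factor in front of the product is at most $e^{C(a-1)\epsilon}$. By Taylor expansion, the logarithm of the $j$th term of the product is $\frac14a(a-1)l_j^2+O((a-1)a^2|l_j|^3)$. Take logarithms and divide by $a-1$.
\end{proof}

\subsection{Putting Steps 1 and 2 Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
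We first check the hypothesis of Lemma~\ref{lem:ext}. Let $D,D'\in\cG$ have a common part $D_0$ of size $n-k$. Join $A(D)$ to $A(D')$ by the chain
\[
\Lambda(m(D),\Sigma(D)),\quad\Lambda(m(D_0),\Sigma(D)),\quad\Lambda(m(D_0),\Sigma(D')),\quad\Lambda(m(D'),\Sigma(D')).
\]
Lemma~\ref{lem:cov} and \eqref{eq:lift} bound the middle link. Since $\gamma\le1/4$, we have $\Sigma(D)^{-1}\preceq W(H)/(L^2v_0)$, and similarly for $D'$. If $k\le n^{3/4}$, Lemma~\ref{lem:huber} and \eqref{eq:lift} show that each outer link has length at most $4\log(1+\sqrt k/L)$ in every $d_p$. If $k>n^{3/4}$, it has length at most $C\log n$ by \eqref{eq:crude}. As $\log(1+t)\le\min(t,\sqrt t)$, in both cases the outer links satisfy $d_2^2+d_4^4\le Ck/L^2$. By the triangle inequality, for small $\eta$,
\[
\Phi(A(D),A(D'))\le\frac{(8+o(1))\rho'k}{4\rho_1}+o(1)\,k\le2k=|D-D'| .
\]
So the extension exists.

For privacy, let $D,D'$ be any adjacent data sets on the grid. Then $\Phi(A(D),A(D'))\le1$, so $d_2^2\le4\rho_1$ and $d_\infty\le d_4\le L^{-1/16}$. By Lemma~\ref{lem:renyi}, the R\'enyi divergence of each order $1<a<\omega$ is at most $a(\rho_1+o(1))\le a\rho$. The last line of the algorithm is post-processing.

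For utility, suppose that \eqref{eq:acc} holds. Under $Q_{A(D)}$ we can write $z/z_0=m(D)+\Sigma(D)^{1/2}Z/z_0$, where $Z\sim\cN(0,I_d)$ is independent of $z_0$ and $\E z_0^{-2}=1$. The conditional error is therefore at most $8\cE_0+\frac1d\tr\Sigma(D)$. By (T4), at most $Cd\,e^{-j/2}$ eigenvalues $x$ of $H$ have $\varphi(x)>j$, for each $j\ge0$. Hence $\tr e^{\gamma\varphi(H)}\le Cd$, and \eqref{eq:v0} gives
\[
\frac1d\tr\Sigma(D)\le CL^2v_0\,(L^4\eta^2)^\gamma\le C'L^3\,\frac{\cE_0}\eta\,e^{-2\sqrt{\rho'L}} .
\]
The right side exceeds $8\cE_0$ for small $\eta$. Finally, the event that \eqref{eq:acc} fails contributes only $o_n(1)$ to the error, because $\norm\hb^2\le d$.
\end{proof}

Letting $\rho'\to\rho$ in Theorems~\ref{thm:lower} and \ref{thm:upper} yields Theorem~\ref{thm:main}.

\end{document}
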